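# Collaborative Safety on Trees with 1-Hop Requests: A Counterexample and a Short Convergence Proof for a Modified Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work revisits the linear-time convergence theorem of Butler, Leung, and Paré for collaborative safety on a tree network. That theorem asserts that the state is infeasible if negotiation around a root agent $i$ lasts more than $|\mathcal N_i|$ rounds. We show that it is false as stated: on a strictly feasible six-agent instance satisfying its hypotheses, the algorithm never stops. We then replace the root's compromise rule by a single closest-point problem and prove the same bound $|\mathcal N_i|$ by a short comparison argument. The proof uses the original hypotheses (synchronized agents, a tree, polyhedral input sets, one obstacle per requesting agent, and weak non-interference). It also requires that only the root's neighbors make requests throughout the run, and not just initially. Examples show that the bound fails if either change is omitted.

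## I. Introduction

Control barrier functions turn safety requirements into inequalities on control inputs [3]. In a formation, the inequality of one agent also involves the inputs of its neighbors, so the agents must agree on how much each will contribute. Butler and Paré [2] introduced a negotiation protocol for this purpose. Butler, Leung, and Paré [1] adapted it to obstacle avoidance and stated a bound on its number of rounds for tree networks [1, Theorem 2]. Their argument uses four lemmas, a contraction result from [2], and a case analysis of the rounds.

Later work treats coupled barrier conditions by asymptotically convergent distributed optimization [4] or by a nonlocal allocation of responsibility [5]. These methods do not address the round bound of [1], for which we know of no other proof and no earlier counterexample.

Our aim was to simplify the proof of [1, Theorem 2]. Since that statement is false, what we prove is a corrected version. The contributions are as follows:

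1. We prove the bound of $|\mathcal N_i|$ rounds under the hypotheses of [1], with two changes. The root uses a new compromise rule, and the restriction to 1-hop requests holds throughout the run. The argument in [1] already uses the restriction in this way.
2. We show that the original compromise rule can run forever at a feasible state, even under that restriction, and can exceed the bound with planar inputs.
3. We show that no compromise rule gives a bound if the restriction holds only initially.

Several ingredients come from earlier work:

- The protocol is that of [1], [2]. The saturation of 2-hop neighbors and the plan of charging each round to a new neighbor come from [1, Lemmas 6 and 8]. We do not rely on those lemmas.
- Permanently enforcing a constraint once it has been violated is the idea behind variable-fixing methods in resource allocation [6].
- Our main counterexample uses the classical fact that alternating projections may converge without terminating; see [7] for a discussion.

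### A. Notation

We write $\mathcal N_j$ for the set of neighbors of agent $j$, $|\mathcal S|$ for the cardinality of a set, and $\partial\mathcal U$ for a boundary. Distances are Euclidean, and vector inequalities are entrywise. The admissible input set of agent $k$, denoted $\mathcal U_k^s$ in [1], is written $\mathcal U_k\subseteq\mathbb R^{M_k}$.

## II. Preliminaries

The state of the formation is fixed while the agents negotiate. For an agent $j$ with one obstacle, the safety condition of [1] is

$$\Phi_j(u)=c_j(u_j)+\sum_{k\in\mathcal N_j}a_{jk}u_k\ \ge\ 0,$$

where the $a_{jk}$ are row vectors. The help that agent $j$ needs from its neighbors is

$$\rho_j=-\max_{u_j\in\mathcal U_j}c_j(u_j).$$

The algorithm presupposes that this maximum exists. As in [2], we maximize all of $c_j$. The pseudocode of [1] omits a term in the input derivative $d(u_j)$, which vanishes in our examples.

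**Definition 1.** The state is **terminally infeasible** if no admissible input satisfies the safety conditions of all agents.

**Definition 2.** The constraints of the neighbors of $i$ are **weakly non-interfering** if some $a\in\mathbb R^{M_i}$ satisfies $a_{ji}a>0$ for all $j\in\mathcal N_i$.

## III. Problem Formulation

We first collect the hypotheses of [1, Theorem 2].

**Assumption III.1.** The sets $\mathcal U_k$ are nonempty polyhedra, the agents are synchronized, and the graph is a tree. There is a unique agent $i$, the *root*, such that initially $\rho_j\ge0$ for all $j\in\mathcal N_i$ and no agent outside $\mathcal N_i\cup\{i\}$ sends a request. Every agent in $\mathcal N_i\cup\{i\}$ has one obstacle. The constraints of the neighbors of $i$ are weakly non-interfering.

We take $\mathcal N_i\neq\emptyset$. For $j\in\mathcal N_i$, the members of $\mathcal N_j\setminus\{i\}$ are the *children* of $j$.

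**Claim 1** ([1, Theorem 2]). *Under Assumption III.1, if the algorithm of [1] enters a round of collaboration $\tau>|\mathcal N_i|$, then the state is terminally infeasible.*

The argument given for Claim 1 considers, in every round, only requests made by $\mathcal N_i$. We make this explicit.

**Assumption III.2.** Throughout the run, agents outside $\mathcal N_i$ have no deficit and place no restriction on their neighbors' inputs.

Under this assumption, each $\rho_j$ with $j\in\mathcal N_i$ stays constant. Since the graph is a tree, each child serves a single agent, so only the root faces competing requests. Our objective is a rule for the root under which the conclusion of Claim 1 holds.

## IV. Negotiating Conflicting Requests

### A. Rounds and Steps

We now write out Algorithms 1–3 of [1] under Assumptions III.1 and III.2. Three conventions settle details of the pseudocode:

1. An unsent request counts as zero and every adjustment is received, so both ends of a link keep the same record.
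2. By synchronization, a loop ends when the exit tests of all agents hold.
3. The stopping test uses up-to-date deficits, as the proof in [1] does. The pseudocode returns those from the start of the last step. This can only postpone stopping, so it does not affect our counterexamples.

A *link* is a pair $(j,k)$ with $j\in\mathcal N_i$ and $k\in\mathcal N_j$. It carries a *pledge* $r_{jk}$, initially zero, by which $k$ promises that $a_{jk}u_k\ge r_{jk}$. The *deficit* of $j$ is $\Delta_j=\rho_j-\sum_k r_{jk}$. In the notation of [1], $r_{jk}=-\bar c_{jk}$ and $\Delta_j=-\delta_j$.

> **Algorithm 1: One step of negotiation**
>
> 1. Each $j\in\mathcal N_i$ that has an open link divides $\Delta_j$ among its open links in proportion to fixed positive weights. The *request* $\hat r_{jk}$ is $r_{jk}$ plus the share of that link. On a closed link, $\hat r_{jk}=r_{jk}$.
> 2. Each child $k$ of $j$ sets $r_{jk}\leftarrow\min\{\hat r_{jk},\ \sup_{u\in\mathcal U_k}a_{jk}u\}$.
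> 3. The root forms the half-spaces $H_j=\{u:a_{ji}u\ge\hat r_{ji}\}$. If $\mathcal U_i\cap\bigcap_jH_j\ne\emptyset$, it sets $r_{ji}\leftarrow\hat r_{ji}$ for all $j$. Otherwise it picks a *compromise* $\bar u\in\mathcal U_i$ and sets $r_{ji}\leftarrow\min\{\hat r_{ji},\,a_{ji}\bar u\}$ for all $j$.
> 4. A link with $r_{jk}<\hat r_{jk}$ is said to be *cut*. It is closed for the rest of the round.

Line 2 is the closest-point rule of [1] for one half-space: the points of $\mathcal U_k$ nearest to a disjoint half-space $\{u:a_{jk}u\ge\hat r_{jk}\}$ are the maximizers of $a_{jk}u$.

A *round of collaboration* opens all links and repeats Algorithm 1 until a step has no cut. An agent that ends the round with $\Delta_j>0$ is *short*. The algorithm stops after a round in which no agent is short.

Since $\rho_j\ge0$, induction shows that after every step

$$\sum_k r_{jk}\ \le\ \sum_k\hat r_{jk}\ \le\ \rho_j, \tag{1}$$

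with equality on the right if $j$ began the step with an open link. Deficits are therefore nonnegative, and a pledge can decrease only when its link is cut.

The following lemma is not needed for the round bound. It confirms that rounds are finite and that the output meets the requesters' safety conditions.

**Lemma 1.** *Let Assumptions III.1 and III.2 hold, and let $L$ be the number of links. For any choice of compromises, a round has at most $2L+2$ steps. If no agent is short at its end, then some admissible input honors all pledges and satisfies $\Phi_j\ge0$ for all $j\in\mathcal N_i$.*

*Proof.* After any step, each agent has an input that honors all its pledges. Choosing these inputs, and a maximizer of $c_j$ for each $j\in\mathcal N_i$, gives $\Phi_j\ge-\Delta_j$. This proves the second assertion.

Call a step *quiet* if it cuts no open link. A child never cuts a closed link. Hence, after a quiet step, every agent whose link to the root is open has zero deficit. In the next step no request to the root is raised, so the root makes no cut. If that step is also quiet, it ends the round. At most $L$ steps of a round are not quiet, which gives the bound. ∎

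### B. Compromise-Seeking Actions

It remains to specify $\bar u$. Let $\mathcal R$ be the set of neighbors whose current request to the root exceeds its pledge, and let $H_{\mathcal R}=\bigcap_{j\in\mathcal R}H_j$. Algorithm 4 of [1] has two modes:

- **(N)** Take the point of $\mathcal U_i$ nearest to $\bigcap_{j\in\mathcal N_i}H_j$.
- **(G)** If $\mathcal U_i$ meets $H_{\mathcal R}$, take the point of $\partial\mathcal U_i\cap H_{\mathcal R}$ nearest to the previous compromise. Otherwise take the point of $\mathcal U_i$ nearest to $H_{\mathcal R}$.

Mode (N) applies at the first step of the run, and mode (G) applies when the preceding step raised a request to the root. In the remaining case, the pseudocode of [1] selects (N), whereas the proof in [1] follows (G). We call these the *pseudocode reading* and the *proof reading*. Section VI refutes Claim 1 under both.

The difficulty is that either mode may withdraw help from an agent that has nowhere else to turn. To prevent this, let $\mathcal S\subseteq\mathcal N_i$ be the set of agents that were short in some earlier round.

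> **Algorithm 2: Modified compromise**
>
> 1. Set $P=\mathcal U_i\cap\bigcap_{j\in\mathcal S}H_j$ and $Q=\bigcap_{j\in\mathcal N_i\setminus\mathcal S}H_j$.
> 2. If $P=\emptyset$, report failure and halt. Otherwise return a point of $P$ nearest to $Q$.

By weak non-interference, $Q$ contains $ta$ for large $t$. A nearest point exists because $P-Q$ is a polyhedron, and hence closed. The rule needs no extra messages, since an agent was short in a round exactly when it raises its request to the root at the first step of the next round.

## V. Linear-Time Convergence of the Modified Algorithm

**Theorem 1.** *Let Assumptions III.1 and III.2 hold, and let the root use Algorithm 2. If the run enters a round $\tau>|\mathcal N_i|$, or if the root reports failure, then the state is terminally infeasible.*

*Proof.* Suppose that $u^*$ is admissible and safe, and put $r^*_{jk}=a_{jk}u_k^*$. Then

$$\sum_k r^*_{jk}\ \ge\ \rho_j\qquad\text{for all } j\in\mathcal N_i. \tag{2}$$

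A short agent has had all its links cut during the round. Indeed, the last step has no cut, so an open link would give equality throughout (1). A child that has cut its link pledges its maximum, which is at least $r^*_{jk}$, from then on.

*No agent is short twice.* Let $j\in\mathcal S$. All children of $j$ have cut their links, so (1) and (2) give, at every step,

$$\hat r_{ji}\ \le\ \rho_j-\sum_{k\ne i}r^*_{jk}\ \le\ r^*_{ji}.$$

Thus $u_i^*\in P$ at every step, and the root never reports failure. Every compromise lies in $P\subseteq H_j$, so the link $(j,i)$ is not cut and $j$ is not short.

*If $j$ is the only neighbor outside $\mathcal S$, then $j$ is not short.* Whenever a compromise is needed, $Q=H_j$ is a half-space disjoint from $P$. Hence $\bar u$ maximizes $a_{ji}u$ over $P$, which contains $u_i^*$. Every cut of a link $(j,k)$, whether by the root or by a child, therefore leaves $r_{jk}\ge r^*_{jk}$, and pledges decrease only at cuts. If $j$ were short, all its links would have been cut, and (2) would give $\Delta_j\le0$, a contradiction.

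By the first statement, every round that does not stop the algorithm adds a new agent to $\mathcal S$. In round $|\mathcal N_i|$, if it is reached, at most one neighbor lies outside $\mathcal S$. By the two statements no agent is short in that round, so no further round is entered. ∎

Together with Lemma 1, the theorem shows that at a feasible state the modified algorithm clears all deficits within $|\mathcal N_i|$ rounds. The same comparison also covers the original rule in two special cases.

**Corollary 1.1.** *Let Assumptions III.1 and III.2 hold, with $|\mathcal N_i|=1$ or $M_i=1$. If the state is not terminally infeasible, then the algorithm with the original compromise rule stops after one round.*

*Proof.* In both cases the vectors $a_{ji}$ are positive multiples of one another, so the $H_j$ are nested. A compromise is needed only if some $H_j$ misses $\mathcal U_i$. After the first step such a $j$ belongs to $\mathcal R$, since existing pledges can be honored. Both modes therefore return a maximizer of every $a_{ji}u$ over $\mathcal U_i$. Every cut leaves $r_{jk}\ge r^*_{jk}$, and, as above, no agent is short. ∎

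## VI. Counterexamples

### A. Formation Model

We specify the examples by affine functions $\Phi_j$ and boxes $\mathcal U_k$. All such data arise in the model of [1], as we now check.

Take double integrators $\dot p_j=v_j$, $\dot v_j=u_j^f-u_j$, with $d\equiv0$, unit class-$\mathcal K$ gains, and barriers $h=\|p_j-p_o\|^2-1$ for static obstacles. Then $\Phi_j=\dddot h+3\ddot h+3\dot h+h$. Fix a state with $h>0$ and $v_j\ne0$. Let $u_j^f$ be affine in $p_j$ and in the velocities of $\mathcal N_j\cup\{j\}$, with Jacobians $J_j$ and $K_{jk}$, and with value $\gamma_j$ at this state. Then

$$\Phi_j=2(p_j-p_o)^\top\Big(J_jv_j+\sum_{k\in\mathcal N_j\cup\{j\}}K_{jk}(\gamma_k-u_k)\Big)+\ell_j(u_j),$$

where $\ell_j$ is affine and independent of the Jacobians. The $K_{jk}$ can produce any linear part, and $J_j$ can then produce any constant.

Taking $\gamma_k$ to be twice the center of $\mathcal U_k$ makes the filtered and unfiltered input sets of [1] coincide. A scalar input below stands for the first coordinate of a box-constrained input.

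In Sections VI-B and VI-C the weights are equal, $\Phi_i\equiv1$, and the children have no obstacles. Assumption III.2 therefore holds.

### B. A Feasible State at Which the Original Algorithm Never Stops

Let $\mathcal N_i=\{1,2,3\}$, let agent 4 be a child of 2, and let agent 5 be a child of 3. Write $u_i=(x,y,z)$ and set

$$\Phi_1=x-2,\qquad \Phi_2=y+u_4-4,\qquad \Phi_3=z+u_5-4,$$

with $\mathcal U_4=[0,3]$ and $\mathcal U_5=[0,7]$. Let $\mathcal U_i$ be a cube of side 10 contained in $\{x+y+z\le3\}$, with one face lying in the plane $x+y+z=3$ and centered at $(1,1,1)$.

**Proposition 1.** *This instance satisfies Assumptions III.1 and III.2 and is strictly feasible. Under either reading, the algorithm of [1] enters every round $\tau\ge1$. Hence Claim 1 is false.*

*Proof.* The vector $a=(1,1,1)^\top$ gives weak non-interference, and the other hypotheses hold by construction. The point $u_i=(3,2,-2)$ lies in the distinguished face, at distance $\sqrt{14}<5$ from its center. With $u_4=3$ and $u_5=7$, it gives $\Phi_1=\Phi_2=\Phi_3=1$.

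Let $\mathbf r=(r_{1i},r_{2i},r_{3i})$, and consider the triangle

$$T=\{(x,y,z)\le(2,1,1):x+y+z=3\}.$$

Its vertices are $(1,1,1)$, $(2,0,1)$, and $(2,1,0)$. It lies in the distinguished face and has diameter $\sqrt2$. Its distance from the other faces is at least $5-\sqrt2>\sqrt2$.

In round 1 the root is asked for $(2,2,2)$, and mode (N) returns $(1,1,1)$. Agents 2 and 3 then obtain 3 each from their children. The round ends with deficits $(1,0,0)$.

We show by induction that every round ends with $\mathbf r\in T$ equal to the latest compromise, with $r_{24}=3$, and with

$$(\Delta_1,\Delta_2,\Delta_3)=(2-r_{1i},\ 1-r_{2i},\ 0)\ne\mathbf 0.$$

Agent 4 is already at its maximum. While $\mathbf r\in T$, agent 5 is asked for at most 4, so it makes up every loss of agent 3.

**Case 1: Pseudocode reading.** We add to the induction hypothesis that $\Delta_1>0$ and that the last step of the round raised no request to the root. The next round opens with requests

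$$\hat{\mathbf r}=\mathbf r+(\Delta_1,\Delta_2/2,0)\le(2,1,1),$$

whose sum is $3+t$ with $t>0$. Mode (N) applies. The unique point of $\{x+y+z\le3\}$ nearest to $\{u\ge\hat{\mathbf r}\}$ is $\hat{\mathbf r}-\frac t3(1,1,1)$. It lies in $T$, so it is the compromise. All three links to the root are cut, and no later step of the round raises a request to the root. The round ends with $\Delta_1=t/3>0$.

**Case 2: Proof reading.** We add to the induction hypothesis that exactly one agent $j\in\{1,2\}$ is short, with deficit $\Delta$. When $j$ raises its request to the root by $t>0$, the requests sum to $3+t$, so a compromise is needed.

Projection within the plane raises coordinate $j$ by $t$ and lowers the other two by $t/2$. The result lies in $T$, so it is nearer to the previous compromise than any point of another face. It is therefore the point selected by (G), and the other two links to the root are cut.

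If $j=1$, this happens once, with $t=\Delta$. If $j=2$, it happens twice, with $t=\Delta/2$, because agent 4 refuses its share. In both cases $j$ ends the round with no deficit, and the other agent in $\{1,2\}$ ends it with deficit $\Delta/2>0$. ∎

The step of [1] that fails is Lemma 8, according to which each further round exhausts a new neighbor. In Case 2, agents 1 and 2 take turns forever.

With Algorithm 2, the rounds on this instance end at $\mathbf r=(1,1,1)$, $(2,\frac12,\frac12)$, and $(2,1,0)$. The algorithm then stops, attaining the bound of Theorem 1.

### C. Planar Inputs

Claim 1 also fails for $M_i=|\mathcal N_i|=2$, the smallest case not covered by Corollary 1.1. Let $\mathcal N_i=\{1,2\}$, let agents 3 and 4 be children of 1, and let agent 5 be a child of 2. Set

$$\Phi_1=2x+y+u_3+u_4-42,\qquad \Phi_2=-3x-y+u_5-2,$$

with $\mathcal U_i=[-15,-5]\times[45,55]$, $\mathcal U_3=[-1,0]$, $\mathcal U_4=[0,24]$, and $\mathcal U_5=[0,5]$.

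The vector $a=(-2,5)^\top$ gives weak non-interference. The input $u_i=(-15,48)$, $(u_3,u_4,u_5)=(0,24,5)$ is safe. Since $(a_{1i}+a_{2i})u_i=-x\le15$, the root cannot grant two requests whose sum exceeds 15. Both readings give the following run, in which the omitted steps leave the root's pledges unchanged.

| Round, step | Requests to the root | Response | Pledges of the root |
|---|---|---|---|
| 1, 1 | $(14,1)$ | (N): $(-15,45)$ | $(14,0)$ |
| 1, 2 | $(21,0)$ | (G): $(-12,45)$ | $(21,-9)$ |
| 2, 1 | $(21,-6)$ | granted, feasible at $(-15,51)$ | $(21,-6)$ |
| 2, 2 | $(21,-3)$ | (G): $(-14,45)$ | $(17,-3)$ |

In the first row, $(-15,45)$ is the unique point of $\mathcal U_i$ nearest to $H_2$, and its projection $(-15.3,44.9)$ onto $H_2$ lies in $H_1$. In the second row, agent 1 redistributes the share refused by agent 3. Round 1 ends with $r_{25}=5$ and deficits $(0,6)$.

In round 2, agent 2 brings its deficit to the root in two halves, since agent 5 refuses its share. In the last row, all of $\mathcal U_i\cap H_2$ has $x\le-14$, which determines the projection of the previous compromise $(-12,45)$. Agent 1 can then collect only $17+0+24<42$, so the run enters round $3>|\mathcal N_i|$.

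### D. Requests from the Root

Finally, Assumption III.2 cannot be dropped, whatever the compromise rule. Take two agents $i$ and $j$ with inputs in $[0,4]$ and

$$\Phi_i=2u_j-u_i+1,\qquad\Phi_j=u_i-u_j-2.$$

Initially $i$ has a surplus and $j$ has a deficit, so Assumption III.1 holds. The input $(u_i,u_j)=(3,1)$ is safe.

In each round of [1, Algorithm 1], each agent maximizes its own term under its current restriction and asks the other for the remainder. The restrictions $u_i\ge s$ and $u_j\ge t$ therefore evolve from $(0,0)$ by

$$(s,t)\mapsto\big(t+2,\ \max\{0,(s-1)/2\}\big).$$

This map preserves the inequalities $s<3$ and $t<1$, so every request is granted and no compromise is ever computed. Stopping would require $s\ge t+2$ and $2t\ge s-1$, which force $t\ge1$. The algorithm therefore never stops.

## VII. Conclusion

The linear-time convergence theorem of [1] is false as stated. Its bound does hold under the original hypotheses if requests come only from the root's neighbors throughout the run and the root follows Algorithm 2. The proof compares the pledges with one safe input: no neighbor is short twice, and the last remaining neighbor is never short. We leave open whether a similar rule gives a bound when several neighborhoods make requests at once.
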